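# A Short Proof of the Logarithmic Approximation for Survivable Activation Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In an activation network, each of $n$ vertices selects a value from a finite nonnegative domain, and a monotone function of the values at two vertices decides whether they are joined by an edge. The cost is the sum of the values. Panigrahi (SODA 2011) proved that for $k=1$ and $2$, the cheapest $k$-edge-connected or $k$-vertex-connected spanning network can be approximated within $O(\log n)$, and that this is tight unless P = NP. We give a short, elementary proof of this theorem.

1. One algorithm and one analysis cover all the cases. The algorithm counts the components left by each possible failure, and buys stars that pass a threshold test. It has no augmentation phase, block-cutpoint tree or dynamic program, and it never searches for a best star.
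2. The same schedule of thresholds also gives Panigrahi's $O(\log n)$-approximation for steiner activation networks.

## 1 Introduction

A wireless link depends on what is invested at both of its ends, such as transmission power or tower height. Panigrahi [11] modeled this as follows. We are given a set $V$ of $n\ge 3$ vertices, a domain $D$, and an *activation function* $f_{uv}:D\times D\to\{0,1\}$ for each pair of vertices. Edges are undirected, so $f_{uv}(a,b)=f_{vu}(b,a)$. An assignment $x\in D^V$ activates the edge set
$$E(x)=\{uv: f_{uv}(x_u,x_v)=1\}$$
and has cost $\sum_v x_v$. The task is to find a cheapest $x$ such that $(V,E(x))$ meets a connectivity requirement. For example, in *installation cost optimization* an edge is active when a weighted sum of the values at its ends reaches a threshold. We make the same two assumptions as [11].

**Finite domain.** $D$ is an explicitly listed finite set of nonnegative numbers. Running times may be polynomial in $|D|$.

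**Monotonicity.** Raising a value never deactivates an edge.

We use the problem names of [11]:

- **Minimum Edge-connected Activation Network (MEAN).** Every two vertices must be joined by $k$ edge-disjoint paths.
- **Minimum Vertex-connected Activation Network (MVAN).** Every two vertices must be joined by $k$ internally vertex-disjoint paths.
- **Minimum Steiner Activation Network (MSAN).** Each of several given terminal sets must lie within one component.

We assume that the instance is feasible, which can be tested by giving every vertex the value $\max D$. Throughout, $x^*$ is an optimal assignment and OPT is its cost.

### 1.1 Our Results.

We reprove the main theorem of [11]. It is the first result in the abstract of that paper, and comprises its Theorems 3.1, 3.3 and 3.5 together with the matching lower bound.

**THEOREM 1.1.** *For $k\in\{1,2\}$, a finite nonnegative domain and monotone activation functions, the MEAN and MVAN problems have deterministic polynomial-time $O(\log n)$-approximation algorithms. In each of these cases, it is NP-hard to achieve a factor of $o(\log n)$.*

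The proof in [11] treats spanning trees, biconnectivity and 2-edge-connectivity separately. For $k=2$ it first activates a spanning tree and then augments it with stars of minimum cost-benefit ratio. To find such a star, it passes to the block-cutpoint tree or the tree of 2-edge-connected components, reduces to a leaf-weighted subtree problem, and solves that problem by dynamic programming.

Later work addressed larger $k$ with further machinery. Nutov [10] obtained $O(k\log n)$ for $k$-connected subgraphs through spider covers. Fukunaga [6] gave LP-based spider algorithms for pairwise requirements, and repaired an error in the earlier analysis of spider covers for uncrossable biset families. Our proof of the upper bound uses only Menger's theorem and the textbook properties of depth-first search.

As a complement, we derive the $O(\log n)$ bound for MSAN directly, whereas [11] reduces it to the algorithm of Klein and Ravi [9]. We do not revisit the results of [11] on paths, flows, or bicriteria approximation for arbitrary $k$ and its underlying component-counting theorem. Theorem 1.1 does not depend on them.

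### 1.2 Our Techniques.

Two changes account for the simplification.

**One potential from the start.** We sum, over all possible failures, the number of surplus components. On connected graphs this gives the potentials already used in [11], namely the partition number and the number of bridges. But the sum makes sense on every graph, and has diminishing returns from the empty graph onward. No initial spanning tree is therefore needed. Summing rank functions over failure scenarios was used for additive costs by Adjiashvili, Stiller and Zenklusen [1], in the submodular cover framework of Wolsey [14].

**Rejected stars replace optimal stars.** We fix a price $\lambda$ per unit of potential and apply two tests. An edge joins a tentative star if it pays for its peripheral vertex, and the star is bought if it pays for its center. The *failed* tests then show that the remaining potential is $O(\mathrm{OPT}/\lambda)$. Doubling $\lambda$ a logarithmic number of times finishes the proof.

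Geometric thresholds are a known substitute for greedy selection [2, 5], and charging to the stars of an optimal solution comes from [11]. Our contribution is the two-test sweep and its analysis in Lemma 3.3, applied to a single potential.

### 1.3 Roadmap.

Section 2 proves the lower bound in Theorem 1.1, and section 3 proves the upper bound. Section 4 treats MSAN and is not needed for Theorem 1.1.

## 2 Hardness of Approximation

The reduction in [11] starts from connected dominating set. We start from set cover, which lets us treat $k=1$ and $k=2$ together. For some constant $\gamma>0$, it is NP-hard to approximate set cover within $\gamma\ln N$, where $N$ is the number of sets plus the number of elements [12].

Take an instance with at least two sets, in which every element belongs to some set. Create a vertex for each set and each element. If $k=2$, add one more vertex $z$. Let $D=\{0,1\}$, and let $uv$ be active iff $x_u+x_v\ge\tau_{uv}$, where

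- $\tau_{uv}=0$ between two sets, and between $z$ and any other vertex;
- $\tau_{uv}=1$ between an element and a set containing it;
- $\tau_{uv}=3$ otherwise.

This is an installation cost instance with $n\le N+1$. The next theorem therefore gives the lower bound.

**THEOREM 2.1.** *For both MEAN and MVAN, a cover with $c$ sets yields a feasible assignment of cost $c$, and a feasible assignment of cost $c$ yields a cover with at most $c$ sets.*

*Proof.* An assignment is feasible iff every element has an active edge to a set. This condition is necessary because every vertex needs degree at least $k$. It is sufficient because the non-elements form a clique on at least $k+1$ vertices, in which each element then has at least $k$ neighbors.

Given a cover, assign 1 to its sets and 0 to all other vertices. Given a feasible assignment, take the sets of value 1, and add one containing set for each element of value 1. ∎

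## 3 Global Connectivity Problems

Fix $k\in\{1,2\}$ and one of the two problems MEAN and MVAN.

### 3.1 The Potential.

We first list the *failures* that the network must survive.

- For $k=1$ there is one failure, which deletes nothing.
- For MEAN with $k=2$ there is one failure for each pair $uv$. It deletes the edge $uv$ if that edge is present.
- For MVAN with $k=2$ there is one failure for each vertex. It deletes that vertex and its edges.

**DEFINITION 3.1.** *The* potential *of an edge set $A$ is*
$$\Phi(A)=\sum_{\text{failures }\sigma}\big(\text{number of components of }(V,A)\text{ after }\sigma\;-\;1\big).$$
*The* benefit *of an edge set $X$ relative to $A$ is $\Delta(X\mid A)=\Phi(A)-\Phi(A\cup X)$.*

The potential is an integer between $0$ and $n^3$, and can be computed in polynomial time. By Menger's theorem, $\Phi(A)=0$ iff $(V,A)$ meets the requirement.

**LEMMA 3.1.** *If $A\subseteq B$, then $0\le\Delta(X\mid B)\le\Delta(X\mid A)$ for every $X$.*

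*Proof.* Fix a failure. Adding one edge lowers the number of components by one if the edge survives and its ends lie in different components. Otherwise it changes nothing. If the first case holds for $B$, it also holds for $A$. Summing over the failures proves the lemma for a single edge. For general $X$, add its edges one at a time to both $A$ and $B$. ∎

We need just one fact about feasible networks, which is a standard form of sparsification.

**LEMMA 3.2.** *If $\Phi(F)=0$, then there is a set $T\subseteq F$ with $\Phi(T)=0$ that can be oriented so that at most $k$ edges leave each vertex.*

*Proof.* Take a depth-first search tree of $(V,F)$ and orient it toward the root. This settles $k=1$. For $k=2$, recall that every non-tree edge joins a vertex to one of its ancestors, and orient it toward the ancestor. Let $T$ consist of the tree and, for each vertex, the outgoing non-tree edge that reaches closest to the root, if there is one.

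Let $\mathrm{low}(w)$ be the least depth reached by a non-tree edge directed from a vertex in the subtree of $w$, or $\infty$ if there is no such edge. This number is the same in $T$ as in $F$. The tree and these numbers determine all bridges and cut vertices [13; 4, Problem 22-2]:

- the bridges are the edges from a child $w$ to its parent $p$ with $\mathrm{low}(w)>\mathrm{depth}(p)$;
- a non-root vertex $p$ is a cut vertex iff it has a child $w$ with $\mathrm{low}(w)\ge\mathrm{depth}(p)$;
- the root is a cut vertex iff it has at least two children.

So $T$ is connected and has the same bridges and cut vertices as $F$. ∎

### 3.2 The Algorithm.

We maintain an assignment $x$ and a set $A\subseteq E(x)$ of *bought* edges. Initially $A=\emptyset$ and every value is $\min D$, which costs at most OPT. Values are only ever raised, so bought edges stay active.

A *sweep at price $\lambda>0$* performs the following two steps once for each pair $(v,a)\in V\times D$, in any order.

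1. **Build a star.** Set $S=\emptyset$. Go through the vertices $u\neq v$ such that $f_{uv}(b,a)=1$ for some $b\in D$, and let $c_u$ be the least such $b$. Add $uv$ to $S$ if
$$\lambda\,\Delta(\{uv\}\mid A\cup S)>c_u .$$
2. **Buy it or reject it.** If
$$\lambda\,\Delta(S\mid A)>a,$$
then add $S$ to $A$, raise $x_v$ to at least $a$, and raise $x_u$ to at least $c_u$ for each $uv\in S$.

**LEMMA 3.3.** *Suppose that a sweep at price $\lambda$ changes the bought set from $A_0$ to $A_1$. Then:*

- *the cost rises by at most $2\lambda\,\Phi(A_0)$;*
- *$\lambda\,\Phi(A_1)\le 3\,\mathrm{OPT}$.*

*Proof.* Buying a star $S$ raises the cost by at most $a+\sum_{uv\in S}c_u$. The benefits of the edges accepted in step 1 telescope to $\Delta(S\mid A)$, so $\sum_{uv\in S}c_u\le\lambda\Delta(S\mid A)$. Step 2 gives the same bound on $a$. Hence each purchase costs at most $2\lambda$ times the drop in potential that it causes. This proves the first claim.

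For the second claim, apply Lemma 3.2 to $E(x^*)$ to get an oriented set $T$. Let $S_v$ be the star that the sweep built for the pair $(v,x^*_v)$, whether or not it was bought. Starting from $A_1$, add all the stars $S_v$ one at a time, and then all the edges of $T$ one at a time. The potential falls from $\Phi(A_1)$ to $0$. We bound each step.

- *Adding a star $S_v$.* If it was bought, it is already present. Otherwise it failed the test in step 2 relative to a subset of $A_1$. By Lemma 3.1, it now lowers the potential by at most $x^*_v/\lambda$.
- *Adding an edge of $T$ oriented from $u$ to $v$.* Since $x^*$ activates this edge, it was examined while $S_v$ was being built, with $c_u\le x^*_u$. If it was put in $S_v$, it is already present. Otherwise it failed the test in step 1 relative to a subset of $A_1\cup S_v$. By Lemma 3.1, it now lowers the potential by at most $x^*_u/\lambda$.

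Each vertex is charged once for its star and at most $k$ times for its outgoing edges. Thus $\lambda\Phi(A_1)\le(k+1)\,\mathrm{OPT}\le 3\,\mathrm{OPT}$. ∎

It remains to choose the prices. Let $M$ be the least value in $D$ such that assigning $M$ to every vertex is feasible. By monotonicity $M\le\max_v x^*_v$, so
$$M\le\mathrm{OPT}\le nM .$$
If $M=0$, we output the zero assignment. Otherwise we run sweeps at the prices
$$\lambda_i=2^iM/n^3,\qquad i=0,1,\dots,L,\qquad\text{where } L=\lceil\log_2(4n^4)\rceil,$$
and output $x$.

**THEOREM 3.1.** *The algorithm runs in polynomial time and returns a feasible assignment of cost at most $(12L+3)\,\mathrm{OPT}=O(\log n)\,\mathrm{OPT}$.*

*Proof.* Each sweep evaluates $\Phi$ only $O(n^2|D|)$ times. Since $\lambda_L\ge4nM>3\,\mathrm{OPT}$, Lemma 3.3 shows that the final potential is less than 1. It is therefore 0, and $x$ is feasible.

The initial assignment costs at most OPT, and sweep 0 adds at most $2\lambda_0n^3=2M\le2\,\mathrm{OPT}$. Each sweep $i\ge1$ starts with potential at most $3\,\mathrm{OPT}/\lambda_{i-1}$, so it adds at most
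$$2\lambda_i\cdot\frac{3\,\mathrm{OPT}}{\lambda_{i-1}}=12\,\mathrm{OPT}.\qquad∎$$

Theorems 2.1 and 3.1 together prove Theorem 1.1.

## 4 Steiner Connectivity Problems

For MSAN we keep the initial state and the prices, and change the potential and the sweep. The objects bought are the spiders of Klein and Ravi [9]. The bound on OPT is in the spirit of the ball-growing arguments for node weights in [7, 3].

Call a terminal *unsatisfied* if some terminal that shares a terminal set with it lies in another component of $(V,A)$. Let $\Psi(A)\le n$ be the number of components that contain an unsatisfied terminal. Then $\Psi(A)=0$ iff $A$ meets the requirement. Adding edges never raises $\Psi$, and connecting $j\ge2$ of the counted components lowers it by at least $j-1\ge j/2$.

A *leg* from $t$ to $(v,a)$ is a sequence $(u_0,a_0),\dots,(u_r,a_r)$ in $V\times D$ with $r\ge0$, $u_0=t$ and $(u_r,a_r)=(v,a)$, such that $f_{u_iu_{i+1}}(a_i,a_{i+1})=1$ for all $i<r$. Its *length* is $a_0+\dots+a_{r-1}$. We *buy* a leg by raising each $x_{u_i}$ to at least $a_i$ and adding its edges to $A$.

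A sweep at price $\lambda$ now applies the following rule for as long as possible:

> Find a pair $(v,a)$ and $j\ge\max(2,a/\lambda)$ unsatisfied terminals in distinct components, each having a leg of length at most $\lambda$ to $(v,a)$. Buy these $j$ legs.

The rule can be tested by shortest path computations on $V\times D$. It applies at most $n$ times, since each application lowers $\Psi$.

**LEMMA 4.1.** *If such a sweep changes the bought set from $A_0$ to $A_1$, then the cost rises by at most $4\lambda\Psi(A_0)$, and $\lambda\Psi(A_1)\le\mathrm{OPT}$.*

*Proof.* A purchase costs at most $a+j\lambda\le2j\lambda$ and lowers $\Psi$ by at least $j/2$. This proves the first claim.

Choose one unsatisfied terminal $t$ in each component counted by $\Psi(A_1)$. Let $P_t$ be a path in $E(x^*)$ from $t$ to a terminal $t'$ that shares a terminal set with $t$ and lies in another component of $(V,A_1)$. The values $x^*$ on $P_t$ sum to more than $\lambda$. Otherwise the rule would still apply to the pair $(t',x^*_{t'})$ and the two unsatisfied terminals $t,t'$.

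Let $Q_t$ be the shortest initial segment of $P_t$ whose values sum to more than $\lambda$. Then $\sum_{v\in Q_t}\min(x^*_v,\lambda)\ge\lambda$. Moreover, $t$ has a leg of length at most $\lambda$ to $(v,x^*_v)$ for every $v\in Q_t$.

Suppose that $v$ lies on $j_v$ of these segments. Since the rule no longer applies, either $j_v\le1$ or $j_v\lambda<x^*_v$. In both cases $j_v\min(x^*_v,\lambda)\le x^*_v$. Therefore
$$\lambda\Psi(A_1)\le\sum_v j_v\min(x^*_v,\lambda)\le\mathrm{OPT}.\qquad∎$$

**THEOREM 4.1.** *For a finite nonnegative domain and monotone activation functions, MSAN has a deterministic polynomial-time $O(\log n)$-approximation algorithm.*

*Proof.* Define $M$ and the prices as in section 3.2. Since $\lambda_L>\mathrm{OPT}$, Lemma 4.1 shows that $\Psi=0$ at the end. The initial assignment costs at most OPT, sweep 0 adds at most $4\lambda_0n\le4\,\mathrm{OPT}$, and each of the $L$ later sweeps adds at most $8\,\mathrm{OPT}$. ∎

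## 5 Future Work

The potential of section 3 can be defined for every $k$ by letting $k-1$ edges or vertices fail together. It then has $n^{\Theta(k)}$ terms. It would be interesting to know whether a more compact potential gives an equally short proof of the $O(k\log n)$ bound of [10], or whether sweeps of this kind can handle the pairwise requirements studied in [6] and the degree requirements studied in [8].
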